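# Random Generation of Bayesian Networks by Local Markov Chains Is Slow When All Nodes but One Have Limits on Parents and Children

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ide and Cozman generate uniformly distributed Bayesian network structures with a Markov chain that adds and removes arcs, and they enforce constraints by rejecting moves. This paper shows that simple degree constraints can leave such a chain correct and make it extremely slow. Fix $2\le a\le b$, allow each of $n$ nodes at most $a$ parents and $b$ children, and leave one more node unconstrained. The chain still converges to the uniform distribution on connected graphs. However, its mixing time is at least $\exp(\Omega(n/\log n))$ if $a=b$, and at least $\exp(\Omega(n^{(a-1)/(b-1)}))$ if $a<b$. The same bounds hold for every chain that preserves the uniform distribution and changes few arcs at the unconstrained node in each step. For $a=b$ the bound holds from almost every starting graph. The obstacle lies in the method: for fixed $a$ and $b$, the same graphs can be generated exactly in expected polynomial time.

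## 1 Introduction

This paper asks how far the Markov chain approach to generating Bayesian networks can be taken. Ide and Cozman [5] proved that adding and removing random arcs produces, in the limit, a uniformly distributed connected directed acyclic graph. They observed that constraints can be added without harming the proof, and suggested that the method accommodates the usual features of Bayesian networks. They gave no bound on the number of steps. Such a bound matters for two reasons:

1. An experiment on generated networks is unbiased only if the chain has had time to converge.
2. Flexibility is now the main attraction of the chain, since unconstrained graphs can be generated exactly [2, 8].

We show that no polynomial bound covers degree constraints that may differ from node to node. Let $n$ nodes have at most $a$ parents and $b$ children each, for fixed $2\le a\le b$. Let one further node, the *hub*, be exempt, as the class variable of a classifier might be. Put

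$$
w=\begin{cases} n/\ln n & \text{if } a=b,\\ n^{(a-1)/(b-1)} & \text{if } a<b.\end{cases} \tag{1}
$$

The chain remains ergodic with a uniform limit, yet it needs $e^{\Omega(w)}$ steps from the worst starting graph. When $a=b$ it needs that many from almost every starting graph.

Better local moves do not help. The bound applies to any chain that preserves the uniform distribution and changes at most $cw/\ln n$ arcs at the hub per step, for a small constant $c$. Such a chain may redraw the rest of the graph at will.

The effect also appears with small degrees. If $a=b$ and the hub is limited to degree $D$, with $3\le D\le\sqrt n$, the chain of [5] needs $(c\sqrt n/\ln n)^D$ steps.

The cause is easy to describe. Nodes with room for another parent tend to come early in a topological order, and nodes with room for another child tend to come late. The hub therefore has many ways to be near the beginning and many ways to be near the end, but few ways to be in between.

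Section 2 fixes notation and Section 3 reviews existing generators. Section 4 proves the lower bounds, first for equal and then for unequal limits. Section 5 gives an exact generator for the same graphs.

## 2 Bayesian networks and limits on degrees

A Bayesian network consists of a directed acyclic graph (DAG) and a conditional distribution for each node given its parents. The distributions can be drawn once the graph is known [5], so we consider only graphs.

Nodes are labelled, and two opposite arcs count as a directed cycle. A DAG is *connected* if it is connected when directions are ignored. A *root* has no parents and a *sink* has no children.

Fix integers $2\le a\le b$. The case $a>b\ge2$ follows by reversing all arcs. The nodes are the hub $h$ and the *ordinary* nodes $1,\dots,n$. A DAG is *admissible* if every ordinary node has at most $a$ parents and at most $b$ children, counting arcs at the hub. We want to generate a uniform member of the set $\mathcal G$ of connected admissible DAGs.

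We write $p$ and $q$ for the numbers of parents and children of the hub. Let $Z(p,q)$ be the number of admissible DAGs with these values, connected or not.

Deleting the hub leaves the *body* of the graph. Let $\mathcal B_n$ be the set of all possible bodies, and let $z_n=|\mathcal B_n|=Z(0,0)$. For a body $H$, let $f(H)$ count the nodes with fewer than $a$ parents, and let $g(H)$ count the nodes with fewer than $b$ children. The number of admissible DAGs in which the hub is a root is

$$
Y=\sum_q Z(0,q)=\sum_{H\in\mathcal B_n}2^{f(H)}.
$$

All constants depend only on $a$ and $b$, and the positive constants $c$ and $C$ may change between occurrences. Throughout, $n$ is sufficiently large in terms of $a$ and $b$.

## 3 Generating constrained networks

The chain on all DAGs is due to Melançon, Dutour and Bousquet-Mélou [11]. Versions for connected DAGs were proved irreducible by Ide and Cozman [5] and by Melançon and Philippe [12]. Kuipers and Moffa [8] argued that the cost of the unconstrained chain had been underestimated, and proposed exact generation by recursive counting. Gabryelski, Gołębiewski and Pépin [2] recently gave an asymptotically optimal exact generator for unconstrained DAGs.

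Without acyclicity, the main results on degree constraints are positive. Huang, Lu and Zhang [4] obtain rapid mixing for subgraphs of maximum degree at most $b\le7$ in any graph. A recent preprint [13] gives polynomial mixing of the switch chain for every undirected degree sequence.

The closest negative results concern other families of DAGs. Bernstein and Tetali [1] exhibit exponentially slow mixing inside a Markov equivalence class. Hartung and Nichterlein [3] prove that it is NP-hard to decide whether a DAG with exactly prescribed in-degrees and out-degrees exists. Our constraints are only upper limits, and a directed path satisfies them. We know of no earlier superpolynomial lower bound for an irreducible chain that generates DAGs uniformly under such limits.

Our tools are the standard bottleneck inequality [9] and the switching method, which compares two families by counting small modifications between them (see [10]).

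## 4 Markov chains for connected DAGs with a hub

Every chain below has the uniform distribution as a stationary distribution. Reversibility is not assumed. The *mixing time* is the least $t$ such that, from every starting state, the distribution after $t$ steps is within $1/4$ of uniform in total variation. A chain on $\mathcal G$ is *$s$-local* if one step changes each of $p$ and $q$ by at most $s$.

Algorithm 1 is the chain of [5] with our constraints. It is 1-local.

```
Algorithm 1: One step of the chain
01. Draw an ordered pair (i, j) of distinct nodes uniformly.
02. If the arc i -> j is present, remove it unless this
    disconnects the graph.
03. If it was absent, add it when the result is an admissible DAG.
```

We first check that the algorithm is correct. The reduction to a path follows [5, 12].

**Theorem 1** *Algorithm 1 converges to the uniform distribution on $\mathcal G$. If the hub is also limited to degree $D\ge3$, it converges to the uniform distribution on the graphs of $\mathcal G$ that obey this limit.*

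*Proof.* The transition matrix is symmetric. The reverse of an existing arc is always rejected, so the chain is aperiodic. It remains to prove irreducibility.

Remove arcs until the underlying graph is a tree. If some node $x$ has degree at least 3, take two leaves joined by a path through $x$. Add an arc between them in a direction that creates no directed cycle, and remove an arc of the resulting cycle at $x$. This respects the limits and reduces the number of leaves. We thus reach an oriented path through all nodes.

Close the path into an acyclically oriented cycle. The acyclic orientations of a cycle correspond to nonconstant binary strings, and removing an arc and adding its reverse flips one bit. Nonconstant strings of length at least 3 are connected under such flips. Hence all orientations of the path communicate.

Finally, orient the path as $v_1\to\dots\to v_{n+1}$. For $2\le i\le n$, add $v_1\to v_{i+1}$ and remove $v_i\to v_{i+1}$. No node exceeds two parents, two children or degree 3, and the first $i$ nodes of the path are reversed. Prefix reversals generate all permutations, so all paths communicate. QED

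**Lemma 1** *Let $R$ be a nonempty set containing at most half of the states. If every step that leaves $R$ lands in a set $W$, the mixing time is at least $|R|/(4|W|)$.*

*Proof.* Start uniformly in $R$. By stationarity, every state has probability at most $1/|R|$ at every time. The chain therefore leaves $R$ within $t$ steps with probability at most $t|W|/|R|$. At the mixing time this probability is at least $1/4$. QED

### 4.1 Counting admissible graphs

Let $u$ be a parent and $v$ a child of the hub. To *bypass* $(u,v)$, remove $u\to h$ and $h\to v$, and add $u\to v$ if it is absent. No degree increases, and the new arc replaces a directed path. The graph therefore stays admissible.

**Lemma 2** *If $r=\min(p,q)$, then*

$$
Z(p,q)\le \frac{(2an)^r}{(r!)^2}\,n^{|p-q|}z_n .
$$

*Proof.* A graph counted by $Z(p,q)$ has $pq$ bypasses. Each can be undone from its result, the arc $u\to v$, and a bit saying whether that arc is new. There are at most $an$ arcs between ordinary nodes. So for $p,q\ge1$,

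$$pq\,Z(p,q)\le 2an\,Z(p-1,q-1).$$

Apply this $r$ times, and note that $Z(d,0)$ and $Z(0,d)$ are at most $n^dz_n$. QED

The next lemma shows that a typical body has much unused capacity. Counting unused capacity along a topological order is also the basis of the model of Karrer and Newman [6].

**Lemma 3** *If $a<b$, every body has $g(H)\ge n/b$. If $a=b$, there is a constant $\gamma>0$ such that all but at most $4^{-n}z_n$ bodies have $f(H),g(H)\ge\gamma n/\ln n$.*

*Proof.* A body has at most $an$ arcs, so $b\,g(H)\ge(b-a)n$. This proves the first claim. Now let $a=b$.

We first bound the number of bodies with at least $an-J$ arcs. The *depth* of a node is the length of the longest directed path ending at it. For every node that is not a root, select a parent whose depth is one less. There are at most $n^n$ possibilities for the resulting forest. The forest determines all depths, and hence a topological order, with ties broken by label.

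Reveal the parent sets in this order. The first $i$ nodes span at least $ai-J$ arcs. So at most $J$ of them have fewer than $a$ children among the first $i$ nodes, and the next node takes its parents from these. It has at most $a-1$ parents besides the selected one. The number of bodies with at least $an-J$ arcs is therefore at most

$$
n^n(J+1)^{(a-1)n}. \tag{2}
$$

For a lower bound on $z_n$, let $m=a\lceil w/a\rceil$. Form $\lfloor n/m\rfloor$ ordered layers of $m$ nodes and leave the other nodes isolated. This can be done in at least $n!/m^n$ ways.

Split each layer, in order of labels, into $a$ equal blocks. Direct a perfect matching from each block to each block of the next layer. Each pair of consecutive layers offers $((m/a)!)^{a^2}\ge(m/(ea))^{am}$ choices, and all the resulting bodies are distinct. Since $m\ln m=O(n)$, there is a constant $\beta>0$ with

$$
z_n\ge\Big(\frac n{em}\Big)^n\Big(\frac m{ea}\Big)^{a(n-2m)}\ge n^n(\beta w)^{(a-1)n}.
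$$

For $J=\lfloor\beta w/4\rfloor-1$, the bound (2) is at most $4^{-n}z_n$. Every body with fewer than $an-J$ arcs has $f(H),g(H)>J/a$. QED

**Lemma 4** *Each of the following holds for a fraction $1-o(1)$ of the family concerned.*

1. *A body is connected.*
2. *An admissible DAG in which the hub is a root has a connected body.*
3. *An admissible DAG is connected.*

*Proof.* In each family, every body occurs between 1 and $3^n$ times. By Lemma 3, all but a fraction $o(1)$ of the family have $g(H)\ge cn/\ln n$.

Take such a member of the first or second family, and suppose $H$ is disconnected. Some component $K$ of $H$ contains at most half of the nodes counted by $g(H)$. Let $y$ be a root of $K$. Remove $h\to y$ if it is present, and give $y$ two parents outside $K$ from the nodes counted by $g(H)$.

There are $\Omega(n^2/\ln^2n)$ choices. No arc leaves $K$, so the result is acyclic and belongs to the same family. The operation is determined by its result, the node $y$ and one bit. Such members therefore form a fraction $O(\ln^2n/n)$ of the family.

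In the third family, condition on the body and on the children of the hub. The parents of the hub then form a uniform subset of some set of nodes counted by $g(H)$. So with probability $1-o(1)$, at least $g(H)/3$ ordinary nodes have fewer than $b$ children in the whole graph. Apply the same operation to these nodes and to the components of the whole graph. QED

### 4.2 Equal limits

Here $a=b$. Reversing all arcs exchanges $p$ and $q$, so each of the events $p>q$ and $p<q$ has probability at most $1/2$. By Lemmas 3 and 4,

$$
\text{at least } z_n/2 \text{ bodies are connected and have } f(H)\ge\gamma w. \tag{3}
$$

**Theorem 2** *Let $a=b\ge2$ and $w=n/\ln n$. There is $c>0$ such that the following holds for every $s$-local chain on $\mathcal G$ with $s\le cw/\ln n$. From all but a fraction $e^{-cw}$ of the starting graphs, the distribution after any $t\le e^{cw}$ steps is at distance at least $1/2-e^{-cw}$ from uniform.*

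*Proof.* Take $c=\gamma/12$. We may enlarge $s$ to $\lfloor\gamma w/(4\ln n)\rfloor$. Let $W$ be the set of graphs in $\mathcal G$ with $|p-q|\le s$. The sign of $p-q$ cannot change without a visit to $W$.

Lemma 2 and the inequality $\sum_r x^r/(r!)^2\le e^{2\sqrt x}$ give

$$
|W|\le(2s+1)\,n^s e^{2\sqrt{2an}}z_n\le e^{\gamma w/4+o(w)}z_n .
$$

Attaching the hub as a root to the bodies in (3) gives $|\mathcal G|\ge(2^{\gamma w}-1)z_n/2$. Hence $|W|/|\mathcal G|\le e^{-\gamma w/3}=e^{-4cw}$.

From a uniform start, the chain visits $W$ by time $e^{cw}$ with probability at most $e^{-2cw}$. By Markov's inequality, this probability exceeds $e^{-cw}$ for at most a fraction $e^{-cw}$ of the starting graphs. From any other start, $p-q$ keeps its initial sign with probability at least $1-e^{-cw}$. Under the uniform distribution that sign has probability at most $1/2$. QED

A hub with many parents needs a very large probability table. The next result covers networks with small tables.

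**Theorem 3** *Let $a=b\ge2$, and limit the hub to degree $D$, where $3\le D\le\sqrt n$. The mixing time of Algorithm 1 is at least $(c\sqrt n/\ln n)^D$, for a constant $c>0$ independent of $D$.*

*Proof.* Apply Lemma 1 with $R=\{q>p\}$ and $W=\{q=p\}$. By (3),

$$|R|\ge\frac{z_n}2\Big(\frac{\gamma w}D\Big)^D.$$

Since $2an/D^2\ge1$, Lemma 2 gives

$$
\frac{|W|}{z_n}\le\sum_{r\le D/2}\frac{(2an)^r}{(r!)^2}\le\Big(\frac{2an}{D^2}\Big)^{D/2}\sum_r\frac{D^{2r}}{(r!)^2}\le\Big(\frac{e^2\sqrt{2an}}D\Big)^D .
$$

The mixing time is thus at least $\frac18\big(\gamma w/(e^2\sqrt{2an})\big)^D$. QED

For fixed $D$ this bound is $n^{D/2-o(1)}$, so the exponent of any polynomial upper bound must grow with the degree. For $D=\lceil\ln n\rceil$ and binary variables, every table has polynomial size and the chain needs $n^{\Omega(\log n)}$ steps.

### 4.3 Unequal limits

Here $a<b$, so that $w^{b-1}=n^{a-1}$. The symmetry is lost. Lemma 2 is also too weak, because $w$ can be much smaller than $\sqrt n$. We show instead that the graphs in which the hub is a root lie in a trap. The first two lemmas determine how many such graphs there are.

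**Lemma 5** $z_{n+1}/z_n=\Theta(n^a)$.

*Proof.* Adding a sink with $a$ parents gives $z_{n+1}\ge\binom{\lceil n/b\rceil}{a}z_n$, by Lemma 3.

For the upper bound, let $\sigma$ count the pairs $(H,u)$ where $H\in\mathcal B_n$ and $u$ is a sink of $H$. Deleting $u$ shows that $\sigma\le n^{a+1}z_{n-1}$. It suffices to prove $\sigma\ge cnz_n$.

Fix a topological order of each $H$, and call its last $\lfloor n/(2b)\rfloor$ nodes *late*. At least $n/(2b)$ nodes are not late and have fewer than $b$ children. Call these *donors*.

Let $u$ be late, with children $v_1,\dots,v_d$. Choose distinct donors $u_1,\dots,u_d$ such that $u_i$ is not a parent of $v_i$. There are at least $(n/(3b))^d$ choices. Replace each arc $u\to v_i$ by $u_i\to v_i$. The result is a body in which $u$ is a sink.

The operation is determined by its result, the node $u$ and the list of $d$ new arcs. These data have at most $\sigma(an)^d$ values. Hence at most $(3ab)^d\sigma$ pairs $(H,u)$ have $u$ late with $d$ children. Summing over $d\le b$ gives $\lfloor n/(2b)\rfloor z_n\le C\sigma$. QED

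**Lemma 6** *There are constants $\kappa,\kappa'>0$ such that $e^{\kappa w}z_n\le Y\le e^{\kappa'w}z_n$.*

*Proof.* Let $1\le t\le n$. A graph in $\mathcal B_{n+t}$ is determined by the set $T$ of its first $t$ nodes in a topological order, the graph $H$ on the other nodes, and the children of the nodes of $T$. Each such child lies in $T$ or is counted by $f(H)$. Using $x^N\le N^N2^x$, we get

$$
z_{n+t}\le\binom{n+t}t\sum_{H\in\mathcal B_n}(f(H)+t)^{bt}\le\Big(\frac{2en}t\Big)^t(bt)^{bt}\,2^t\,Y .
$$

Lemma 5 gives $z_{n+t}\ge(cn^a)^tz_n$. Therefore

$$Y/z_n\ge\big(c\,(w/t)^{b-1}\big)^t.$$

Take $t=\lceil\kappa w\rceil$, with $\kappa$ so small that the base is at least $e$. This proves the lower bound.

For the upper bound, let $M_m(q)$ be the mean of $\binom{f(H)}q$ over $H\in\mathcal B_m$. Suppose $n\le m\le2n$ and $b\le q\le n$, and put $t=\lfloor q/b\rfloor$.

Take $H\in\mathcal B_m$ and a set $O$ of $q$ nodes counted by $f(H)$. Add $t$ new roots, and share the $bt$ smallest nodes of $O$ among them as children, $b$ to each. There are $(bt)!/(b!)^t\ge(t/e)^{bt}$ ways to do so. The result determines $H$ and the sharing, and leaves at most $(2n)^b$ possibilities for $O$.

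By symmetry, the fraction of $\mathcal B_{m+t}$ in which $t$ given nodes are roots is at most $M_{m+t}(t)/\binom{m+t}t$. With Lemma 5, this gives a constant $K$ such that

$$
M_m(q)\le(2n)^b\,(Kw/t)^{(b-1)t}\,M_{m+t}(t).
$$

Iterate from $m=n$ until the argument falls below $b$, where the mean is at most $(2n)^b$. The successive values of $t$ shrink by a factor of at least $b$. So $m$ stays below $2n$ and there are $O(\ln n)$ iterations.

The factors $(Kw/t)^{(b-1)t}$ with $t\ge Kw$ are at most 1. Each of the others has logarithm at most $b\sqrt{Kwt}$, and these logarithms sum to $O(w)$. Thus $M_n(q)\le e^{O(w+\ln^2n)}=e^{O(w)}$ for every $q$. Finally, $Y=z_n\sum_{q\le n}M_n(q)$. QED

We next need to count sets of nodes that lie near the beginning of a graph. Take a body or an admissible DAG, an integer $L\ge1$, and a set $T$ of ordinary nodes. Starting from $A=\emptyset$, repeatedly add to $A$ the smallest ordinary node outside $A\cup T$ whose parents all lie in $A$. Stop when $|A|=L$ or no such node exists, and call the result $A(T)$. We say that $T$ is *$L$-shallow* if every node of $T$ has a parent in $A(T)$.

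The following encoding by yes/no answers is in the spirit of Kleitman and Winston [7].

**Lemma 7** *A body or an admissible DAG has at most $\binom{(b+1)L}t$ sets of size $t$ that are $L$-shallow.*

*Proof.* Construct $A(T)$ by asking questions of the form "is $v$ in $T$?", never repeating one. At each step, scan in increasing order the ordinary nodes outside $A$ whose parents all lie in $A$, and add the first one that is not in $T$. At the end, ask about the remaining ordinary children of $A$.

If $T$ is shallow, every node of $T$ is asked about, and every node asked about lies in $A(T)$ or is a child of a node in it. So there are at most $(b+1)L$ questions, and exactly $t$ answers are positive. The positions of the positive answers determine $T$. QED

Put $L(q)=\lceil q\sqrt w\,\rceil$. A hub with $q$ children is *high* if fewer than $L(q)$ ordinary nodes fail to be its descendants. Otherwise it is *low*. The next two lemmas say that a low hub rarely has many children, and that a high hub rarely has many parents.

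**Lemma 8** *If $q\ge w/\ln^2n$, at most $z_n$ admissible DAGs have a low hub with no parents and $q$ children.*

*Proof.* Let $X$ be the number of these graphs. Put $L=L(q)$ and $t=\lceil q/(b-a)\rceil$. Take one such graph $G$, and let $A=A(\emptyset)$.

The ordinary nodes that are not descendants of the hub form a set closed under taking parents, so $|A|=L$. No arc enters $A$ from outside, and $A$ spans at most $aL$ arcs. Hence at least $L/b$ nodes of $A$ have fewer than $b$ children in $A$. Call them *exits*.

Replace the hub by the new nodes $T=\{n+1,\dots,n+t\}$ as follows.

1. Order the $q$ children of the hub, and hand them to the new nodes in consecutive groups of $b-a$. The last group may be smaller.
2. Choose a list of $at$ distinct exits, and make them parents of the new nodes in consecutive groups of $a$.
3. Suppose exit $u$ was assigned to the new node $x$ and has a child outside $A$ in $G$. Take the smallest such child $v$, remove $u\to v$, and add $x\to v$ if it is absent.

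There are at least $q!\,(L/(2b))^{at}$ choices. The result $H'$ obeys both limits. It is acyclic, because we can list $A$ first, then $T$, then the rest. So $H'\in\mathcal B_{n+t}$.

Given $H'$, we recover $G$ and the choices from a bounded amount of data for each new node. These data are the order of its parents, the ordered list of children it received in step 1, and the child $v$, if any, associated with each parent in step 3. Thus each $H'$ arises at most $C^t$ times.

Every old node whose parents have changed lies outside $A$ and now has a parent in $T$. The construction of $A(T)$ in $H'$ therefore makes the same choices as that of $A$ in $G$. It follows that $T$ is $L$-shallow in $H'$.

Shallowness is preserved by relabellings that keep the order of the nodes outside $T$. So every set of $t$ nodes is shallow in the same number of graphs of $\mathcal B_{n+t}$. By Lemma 7, that number is at most

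$$
z_{n+t}\binom{(b+1)L}t\Big/\binom{n+t}t\le z_{n+t}\Big(\frac{(b+1)L}n\Big)^t .
$$

Now use $z_{n+t}\le(Cn^a)^tz_n$ and $q!\ge n^{-b}(q/e)^{(b-a)t}$. We obtain

$$
\frac X{z_n}\le n^b\Big(\frac{Cn^{a-1}}{L^{a-1}q^{b-a}}\Big)^t\le n^b\Big(\frac{C\,(w/q)^{b-1}}{\sqrt w}\Big)^t\le n^b2^{-t}\le1 .
$$

QED

**Lemma 9** *Let $p\ge w/\ln^2n$ and $q\ge3p/2$. At most $w^{-p/4}Z(0,q-p)$ admissible DAGs have a high hub with $p$ parents and $q$ children.*

*Proof.* Let $X$ be the number of these graphs, and put $L=L(q)$. In such a graph $G$, match the parents of the hub to distinct children of the hub. There are at least $(q/3)^p$ ways. Bypass all matched pairs, obtaining a graph $G'$ counted by $Z(0,q-p)$. Let $T$ be the set of matched children.

Let $N$ be the set of ordinary nodes that are not descendants of the hub in $G$. It is disjoint from $T$, and in $G'$ its nodes have all their parents in $N$. Every other ordinary node lies in $T$ or has a parent outside $N$ in $G'$. As $|N|<L$, it follows that $A(T)=N$ in $G'$. The former parents of the hub lie in $N$, so $T$ is $L$-shallow.

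We recover $G$ and the matching from $G'$, the set $T$, and one parent and one bit for each node of $T$. Lemma 7 gives

$$
X\le\Big(\frac3q\Big)^p\binom{(b+1)L}p(2a)^p\,Z(0,q-p)\le\Big(\frac{C\sqrt w}p\Big)^pZ(0,q-p).
$$

Finally, $C\sqrt w/p\le w^{-1/4}$. QED

**Theorem 4** *Let $2\le a<b$ and $w=n^{(a-1)/(b-1)}$. There is $c>0$ such that every $s$-local chain on $\mathcal G$ with $s\le cw/\ln n$ has mixing time at least $e^{cw}$.*

*Proof.* We may enlarge $s$ to $\lfloor\kappa w/(10\ln n)\rfloor$, with $\kappa$ from Lemma 6. Define the following subsets of $\mathcal G$:

$$
R=\{p\le s,\ q>3s\},\qquad W=\{p\le2s\}\setminus R .
$$

Every step that leaves $R$ lands in $W$.

By Lemmas 4 and 6,

$$|R|\ge Y/2-(n+1)^{3s}z_n\ge Y/3.$$

Removing the arcs into the hub shows that $|R|\le(n+1)^sY\le e^{O(w)}z_n$. Attaching the hub as a sink to a connected body shows that $|\mathcal G|\ge(2^{n/b}-1)z_n/2$. Since $w=o(n)$, we have $|R|\le|\mathcal G|/2$.

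The graphs in $W$ are of three kinds.

- Those with $q\le3s$ number at most $(n+1)^{5s}z_n$.
- Those with $q>3s$ and a low hub number at most $(n+1)^{2s+1}z_n$. Indeed, removing the arcs into the hub does not change its descendants, so Lemma 8 applies.
- Those with $q>3s$ and a high hub have $s<p\le2s$. By Lemma 9 they number at most $s\,w^{-s/4}Y$.

By Lemma 6, the first two bounds are at most $e^{-\kappa w/3}Y$. The third is $e^{-\Omega(w)}Y$, because $s\ln w=\Theta(w)$. Thus $|W|\le e^{-\Omega(w)}|R|$, and Lemma 1 completes the proof. QED

The exponent is exact for this bottleneck. The set $W$ contains the graphs in which the hub has degree 1, so $|W|\ge z_n/2$. Hence $|R|/|W|=e^{\Theta(w)}$.

## 5 An exact generator

The lower bounds do not come from any hardness of the distribution. Recursive counting, the approach taken in [8], generates it efficiently.

**Theorem 5** *For fixed $2\le a\le b$, a uniformly distributed member of $\mathcal G$ can be generated in expected time polynomial in $n$.*

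*Proof.* Prescribe the in-degree and out-degree of every node, within the limits. The number of DAGs with these degrees depends only on their *profile*: the degree pair of the hub, if present, and the number of ordinary nodes with each degree pair. There are polynomially many profiles on at most $n+1$ nodes.

The empty profile has count 1. A nonempty profile without a node of in-degree 0 has count 0. Otherwise, take a node of in-degree 0 and choose the prescribed number of children for it among the nodes of positive in-degree. Delete the node and decrease the in-degrees of its children by one. The DAGs with this choice of children correspond bijectively to the DAGs with the reduced degrees.

Group the choices by the number of ordinary children with each degree pair, and by whether the hub is a child. There are polynomially many groups, and the size of each is a product of binomial coefficients. All counts can therefore be computed in polynomial time.

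Draw a profile with probability proportional to its count times the number of ways to assign it to the nodes, and assign it uniformly. Then follow the recursion, drawing each group in proportion to its contribution and the children uniformly within the group. This yields a uniform admissible DAG. Repeat until the graph is connected, which takes $1+o(1)$ attempts on average by Lemma 4. QED

## 6 Conclusion

Rejecting moves can preserve the correctness of a Markov chain generator while leaving it unusable for large networks. With at most two parents and two children at all nodes but one, the chain of Ide and Cozman needs $\exp(\Omega(n/\log n))$ steps. Every fixed pair of limits $a,b\ge2$ gives a stretched exponential bound at least. No choice of moves avoids these bounds unless it can change many arcs at the exempt node at once.

The bounds are asymptotic, and we have not estimated their constants. They concern the worst starting graph or, in Theorem 2, almost every starting graph, rather than the particular path used in [5]. We prove no upper bound on the mixing time, and no lower bound when all nodes have the same limits.
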